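# Identifying an Unstable Linear System from a Finite Set with $\sqrt n$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of an $n$-dimensional linear system from one noisy trajectory when each entry of the state matrix takes one of $q$ known values. If the typical spectral radius of the candidates is $g>1$, there is a sharp threshold at $\sqrt{2n\log q/\log g}$ samples. Above it, the maximum likelihood estimator recovers all $n^2$ entries, for all but a vanishing fraction of the candidates. Below it, no estimator finds an asymptotically larger fraction of the entries than blind guessing. For $g<1$, the sample complexity is of order $n\log n$. The main tool is a bound on the Krylov matrices of a discrete random matrix that holds simultaneously for exponentially many starting vectors.

## I. Introduction

This paper asks whether a finite set of candidates allows a linear system to be identified from a trajectory much shorter than its state dimension $n$. Using random matrix theory and information theory, we answer the question for the set of all matrices over a finite alphabet.

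Such sets describe, for instance, networks whose couplings have known strength and unknown sign. Their typical elements are dense random matrices, similar to those used in ecology [2]. A trajectory of length $T\ll n$ visits only a $T$-dimensional subspace, so the data are far from persistently exciting and least squares has no unique solution. We show that instability nevertheless makes exact identification possible.

*Related Works.* Chatzikiriakos and Iannelli [1] analyzed the maximum likelihood estimator (MLE) over a finite set $\mathcal S$ without assuming stability. Their guarantee requires $T\gtrsim\log|\mathcal S|$, which is of order $n^2$ here. Other works on finite classes give an information-theoretic analysis [3] and treat input design [4] and misspecification [5]. Guarantees for least squares [6], [7] need at least $n$ samples, while fewer suffice for sparse stable systems [8]. For dense stable systems in continuous time, learning the signs of the entries takes time $\Omega(n)$ [9].

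The closest results concern regression with an independent random design. There, discrete coefficients can be recovered from very few samples if the noise is small enough [10], and recovery can jump from nothing to everything at a threshold [11]. In our problem, the unknown matrix generates the design itself, which leads to Krylov matrices. These are exponentially ill-conditioned for symmetric matrices [12], and lower bounds such as those in [13] use random starting vectors.

*Contribution.* We determine the sample complexity in the unstable case, including its constant (Theorems 1 and 2), and its order in the stable case (Proposition 2). We know of no earlier result that identifies dense systems of this kind from $o(n)$ samples of one trajectory at a fixed noise level. The main new step is Proposition 1. Its proof passes from matrix powers to resolvents, and then uses the known techniques of compressible vectors [14] and Fourier anti-concentration [15].

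*Notation.* The singular values of a matrix are $s_1\ge s_2\ge\cdots$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|x\|_P^2=x^\top Px$. Entropy and mutual information are $\mathrm H$ and $\mathrm I$, and logarithms are natural. Limits refer to $n\to\infty$, and inequalities are claimed for large $n$. An event holds with high probability (w.h.p.) if its probability tends to one.

## II. Preliminaries

### A. Problem setup

Fix an alphabet $\mathcal A\subset\mathbb R$ with $q\ge2$ elements whose uniform distribution has mean zero and variance one. For a known gain $g>0$, the candidates are
$$\mathcal S=\{gW/\sqrt n:\ W\in\mathcal A^{n\times n}\}.$$
The system evolves as
$$x_{t+1}=A_*x_t+Bu_t+w_t,\qquad x_0=0,\qquad A_*\in\mathcal S. \tag{1}$$
The data $\mathcal D_T=(x_1,\dots,x_{T+1},u_0,\dots,u_T)$ contain $T$ transitions that depend on $A_*$.

**Assumption 1.** The vectors $w_t\sim\mathcal N(0,\Sigma_w)$ and $u_t\sim\mathcal N(0,\Sigma_u)$ are all independent. The matrices $B,\Sigma_u,\Sigma_w$ are known and, for a fixed $\kappa\ge1$, satisfy
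$$\Sigma_w\succeq n^{-\kappa}I,\qquad \Sigma_w+B\Sigma_uB^\top\preceq n^\kappa I.$$

We draw $A_*$ uniformly from $\mathcal S$, independently of noise and input, and write $A_*=gM$ with $M=W/\sqrt n$. By Markov's inequality, an estimator that succeeds w.h.p. has vanishing failure probability at all but a vanishing fraction of the candidates. Section IV shows that some exceptions are unavoidable.

The spectral radius of $M$ tends to one, so the following condition describes the unstable case.

**Assumption 2.** For a fixed $g_0>1$, the gain satisfies $g_0\le g\le n^\kappa$.

### B. Maximum likelihood estimation

The MLE is
$$\hat A_T\in\arg\min_{A\in\mathcal S}\ \sum_{t=1}^T\|x_{t+1}-Ax_t-Bu_t\|^2_{\Sigma_w^{-1}}. \tag{2}$$
Under the uniform prior it maximizes the probability of success among all estimators. Its success probability is therefore nondecreasing in $T$. We will show that its sample complexity is asymptotic to
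$$T_*:=\sqrt{\frac{2n\log q}{\log g}}. \tag{3}$$

## III. Finite sample identification

### A. A sample complexity upper bound

A wrong row differs from the corresponding row of $W$ by an element of
$$\mathcal V:=(\mathcal A-\mathcal A)^n\setminus\{0\}.$$
To reject it quickly, the scalar signal $d^\top x_t$ associated with the difference $d$ must contain many growing modes. The next result provides this for all $d\in\mathcal V$ at once, including vectors chosen with knowledge of $M$.

**Proposition 1.** Fix $\epsilon\in(0,1)$ and let $n^{1/4}\le T\le n^{3/5}$. Then w.h.p., for every $d\in\mathcal V$, the Krylov matrix
$$K(d)=[\,d,\ Md,\ \dots,\ M^{T-1}d\,]$$
has at least $(1-\epsilon)T$ singular values of size at least $e^{-\epsilon T}$.

The proof is in Appendix B.

**Theorem 1.** Let Assumptions 1 and 2 hold and fix $\alpha>1$. If $T\ge\alpha T_*$, then $\mathbb P[\hat A_T=A_*]\to1$.

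*Proof.* By monotonicity we may take $T=\lceil\alpha T_*\rceil$. We show that an error forces some signal $d^\top x_t$ to stay small, bound the probability of this event, and count the possible $d$. The first two steps use only $n^{1/4}\le T\le n^{3/5}$.

*a) A necessary condition for an error.* The cost of $A_*$ in (2) is chi-squared with $nT$ degrees of freedom, so it is at most $2nT$ w.h.p. On this event the triangle inequality gives
$$\sum_{t=1}^T\|(A_*-\hat A_T)x_t\|^2_{\Sigma_w^{-1}}\le8nT.$$
If $\hat A_T\ne A_*$, some row of the difference equals $gd^\top/\sqrt n$ with $d\in\mathcal V$, and
$$\sum_{t=1}^T(d^\top x_t)^2\le R^2:=8n^{2+\kappa}T. \tag{4}$$

*b) The probability of (4).* The matrix $M^\top$ has the same law as $M$. Fix a realization for which the conclusion of Proposition 1 holds for $M^\top$, and let $K=[d,M^\top d,\dots,(M^\top)^{T-1}d]$. Put $\Lambda=\operatorname{diag}(1,g,\dots,g^{T-1})$.

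The vector $y=(d^\top x_t)_{t=1}^T$ is centered Gaussian, and $w_0$ contributes $\Lambda K^\top w_0$ to it. Hence
$$\operatorname{Cov}(y)\succeq n^{-\kappa}\Lambda K^\top K\Lambda\succeq n^{-\kappa}e^{-2\epsilon T}\Lambda\Pi\Lambda,$$
where $\Pi$ is an orthogonal projection of rank $\ell=\lceil(1-\epsilon)T\rceil$.

The nonzero eigenvalues of $\Lambda\Pi\Lambda$ are those of the compression of $\Lambda^2$ to the range of $\Pi$. By interlacing, their product is at least $g^{\ell(\ell-1)}$. Therefore
$$
\begin{aligned}
\mathbb P[\|y\|\le R\mid M]
&\le e^{1/2}\,\mathbb E\big[e^{-\|y\|^2/(2R^2)}\mid M\big]\\
&=e^{1/2}\det\big(I+R^{-2}\operatorname{Cov}(y)\big)^{-1/2}\\
&\le e^{1/2}\big(Rn^{\kappa/2}e^{\epsilon T}\big)^{\ell}\,g^{-\ell(\ell-1)/2}.
\end{aligned}
$$
Proposition 1 holds for every fixed $\epsilon$, so it also holds for $\epsilon$ tending to zero slowly enough. We have $\log R=O(\log n)$ and $\log g\ge\log g_0$. Thus, w.h.p. over $M$ and uniformly in $d\in\mathcal V$,
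$$\mathbb P[(4)\text{ holds}\mid M]\le g^{-(1-o(1))T^2/2}=q^{-(1-o(1))\,nT^2/T_*^2}. \tag{5}$$

*c) Counting rows.* Given $M$, the vector $d$ in step a) is the difference between a row of $W$ and an element of $\mathcal A^n$. There are at most $nq^n$ such vectors. The failure probability is thus at most
$$o(1)+nq^n\,q^{-(1-o(1))\alpha^2n}\to0.\qquad\blacksquare$$

**Remark 1.** Suppose that only a fixed set of $p$ columns of $A_*$ is unknown, and restrict (2) accordingly. Step c) then counts at most $nq^p$ vectors. For $n^{1/4}\le T\le n^{3/5}$, the failure probability is at most
$$o(1)+nq^{\,p-(1-o(1))nT^2/T_*^2},$$
uniformly in the choice of the columns.

### B. A sample complexity lower bound

Slightly below $T_*$, even partial identification is impossible.

**Theorem 2.** Let Assumptions 1 and 2 hold, fix $\alpha\in(0,1)$, and let $T\le\alpha T_*$. Every estimator $\tilde A$ based on $\mathcal D_T$ satisfies $\mathbb P[\tilde A=A_*]\to0$ and
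$$\frac1{n^2}\sum_{i,j}\mathbb P\big[\tilde A_{ij}=(A_*)_{ij}\big]\le\frac1q+o(1). \tag{6}$$

The proof is in Appendix C. The value $1/q$ is attained by guessing without data.

### C. Analysis of the sample complexity bounds

*a) The square root.* The transition at time $t$ has a signal-to-noise ratio of about $g^{2t}$, so it can convey about $t\log g$ nats on each row. Equating the sum $\frac12T^2\log g$ with the entropy $n\log q$ of a row gives (3). Theorem 1 shows that almost none of this information is redundant, although all the large states arise from powers of the same matrix.

*b) Stability.* The speed-up disappears for stable systems. The following comparison is proved by standard arguments in Appendix D.

**Proposition 2.** Let Assumption 1 hold with $\Sigma_w=I$ and $\|B\Sigma_uB^\top\|=O(1)$, and fix $g\in(0,1)$. There are $c,C>0$ such that the MLE succeeds w.h.p. if $T\ge Cn\log n$, while every estimator succeeds with probability at most $1/2$ if $T\le cn\log n$.

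*c) Excitation and noise.* Within Assumption 1, neither the strength nor the direction of the input and the noise affects the threshold. It is the same for $B=0$.

*d) Pairwise lower bounds.* By (5), the Kullback–Leibler divergence from a typical $A_*$ to every competitor already diverges at $T=\lceil n^{1/4}\rceil$. Bounds that use this divergence for one competitor at a time, as in [1] and [4], therefore cannot detect the threshold.

## IV. Example

Let $\mathcal A=\{-1,1\}$, $B=0$ and $\Sigma_w=I$. The results above give the following sample complexities for recovering all $n^2$ signs.

| Entries of $A_*$ | Gain $g$ | Sample complexity |
|---|---|---|
| $\pm1/(2\sqrt n)$ | $1/2$ | $\Theta(n\log n)$ |
| $\pm2/\sqrt n$ | $2$ | $(1+o(1))\sqrt{2n}$ |
| $\pm1$ | $\sqrt n$ | $(2+o(1))\sqrt{n/\log_2n}$ |

To see that some candidates must be excluded, suppose that the first two rows of $W$ coincide and that $W_{31}=-W_{32}$. Exchanging these two entries gives another candidate, whose prediction differs by $\pm2g(x_{t,1}-x_{t,2})/\sqrt n$ in one coordinate. Since $x_{t,1}-x_{t,2}=w_{t-1,1}-w_{t-1,2}$, the divergence between the two data distributions is $4g^2T/n$. For fixed $g$, distinguishing this pair takes $\Omega(n)$ samples.

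## V. Conclusion

A typical unstable system over a finite alphabet can be identified from $O(\sqrt n)$ samples, and the transition from no recovery to exact recovery occurs at $T_*$. The result is statistical: it relies on an exactly known alphabet and on linear dynamics over an exponentially large range of states, and we give no efficient algorithm for (2). The sample complexity of polynomial-time estimators and the critical case $g=1$ remain open.

## Appendix

### A. Results from random matrix theory

We use four published results. They apply because the entries of $W$ are i.i.d., bounded and centered, with variance one.

**(R1) Least singular value** [16, Theorem 2.1]. For every $D>0$ there is $b>0$ such that, uniformly in complex $|z|\le1$,
$$\mathbb P[s_n(M-z)<n^{-b}]=O(n^{-D}).$$

**(R2) Local circular law** [17, Theorem 2.2]. Fix $a\in(0,1/2)$, constants $\tau,\sigma,D>0$, and a smooth compactly supported probability density $f$ on $\mathbb C$. Uniformly in $|z|\le1-\tau$, the eigenvalues $\lambda_i$ of $M$ satisfy
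$$\mathbb P\Big[\Big|n^{2a-1}\sum_if\big(n^a(\lambda_i-z)\big)-\frac1\pi\Big|>n^{2a-1+\sigma}\Big]\le n^{-D}.$$

Take $a=2/5$ and $\sigma=1/10$, apply a union bound over a polynomially fine grid of $z$, and integrate over $z$. It follows that, with probability $1-O(n^{-D})$ for any fixed $D$,
$$\begin{gathered}\text{every disc in }\{|z|\le1-\tau/2\}\text{ of radius }r\ge n^{-1/3}\\ \text{contains between }nr^2/2\text{ and }2nr^2\text{ eigenvalues.}\end{gathered} \tag{7}$$
For fixed $k$, both (R1) and (7) also apply to each principal submatrix of $M$ of size $n-k$. Its normalization differs from the standard one only by the factor $\sqrt{1-k/n}$.

**(R3) Rectangular submatrices** [18, Theorem 5.39]. There are $c,C>0$ such that a fixed $n_1\times n_2$ submatrix of $W$ with $n_1\ge n_2$ has all its singular values within $C\sqrt{n_2}+t$ of $\sqrt{n_1}$, with probability at least $1-2e^{-ct^2}$.

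Taking $t=\sqrt n/8$ and a union bound gives $\gamma_0,C_0>0$, depending only on $\mathcal A$, such that w.h.p.
$$\|M\|\le C_0,\qquad \|M_{S,S}\|\le\tfrac14,\qquad s_{\min}(M_{\cdot,S})\ge\tfrac12\quad\text{for all }1\le|S|\le\gamma_0n. \tag{8}$$

**(R4) Norms of powers** [19]. For each fixed $j$, $\|M^j\|\le j+1+o(1)$ in probability.

Choose $j$ with $j+2\le e^{\epsilon j}$. Submultiplicativity then shows that, for each fixed $\epsilon>0$, w.h.p.
$$\|M^t\|\le C_\epsilon e^{\epsilon t}\quad\text{for all }t\ge0. \tag{9}$$

### B. Proof of Proposition 1

We replace the vectors $M^td$ by $(M-z_j)^{-1}d$ for suitable poles $z_j$. An approximate dependence among the latter is a linear equation in a few columns of $W$, described by only $O(T)$ parameters. We show that such equations are too unlikely to hold for any $d$.

Put $\tau=\epsilon/4$. It suffices to treat $T=m^2$ and find $(1-\tau)T$ singular values of size at least $e^{-4\tau T}$. The general case follows by deleting the last $O(\sqrt T)$ columns, which cannot increase singular values.

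Let $z_1,\dots,z_T$ be the roots of
$$\chi(z)=\prod_{a=1}^m\big(z^m-e^{-\tau(m+a)}\big).$$
They consist of $m$ equally spaced points on each of the circles of radius $e^{-\tau(1+a/m)}$. Hence
$$\tfrac12\le|z_j|\le e^{-\tau},\qquad |z_i-z_j|\ge2\rho\ \ (i\ne j),\qquad \rho:=\frac{\tau}{4m}.$$

**Lemma 1.** There is $\gamma>0$, depending only on $\mathcal A$, with the following property. Suppose that (8) holds, $d\in\mathcal V$, $\frac12\le|z|\le1$ and $(M-z)y=d$. Then more than $\gamma n$ entries of $y$ have modulus at least $1/n$.

*Proof.* Let $S$ index these entries and suppose $|S|\le\gamma n$. Let $\bar y$ agree with $y$ on $S$ and vanish elsewhere. Since $\|y-\bar y\|\le n^{-1/2}$,
$$\|(M-z)\bar y-d\|=o(1). \tag{10}$$
The rows in $S$, together with (8), give $\|\bar y\|/4\le\|d_S\|+o(1)=O(\sqrt{\gamma n})$. By (10), also $\|d\|=O(\sqrt{\gamma n})$.

The nonzero entries of $d$ are bounded away from zero. Thus $S'=S\cup\operatorname{supp}d$ has $O(\gamma n)$ elements, which is at most $\gamma_0n$ for small $\gamma$. The rows of (10) outside $S'$ now give
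$$o(1)\ge\|M\bar y\|-\|M_{S',S'}\bar y_{S'}\|\ge\|\bar y\|/4.$$
Then (10) forces $\|d\|=o(1)$, which is impossible for $d\in\mathcal V$. $\blacksquare$

Set
$$\nu=\gamma\tau/2,\qquad \mu=\nu\tau^2/1000,\qquad \ell=\lceil\mu n\rceil.$$
Let $k$ and $b$ be constants to be chosen later. Note that $\mu$ does not depend on them. We use two definitions.

- A matrix $F$ of size $n-k$ is *regular* if its eigenvalues satisfy (7) and $\|(F-z_j)^{-1}\|\le n^b$ for all $j$.
- A vector $\beta\in\mathbb C^T$ is *admissible* if $\|\beta\|_\infty\le n^{b+1}$ and at least $\nu T$ of its entries have modulus at least $1/n$.

Write $\Phi_F(\beta)=\sum_j\beta_j(F-z_j)^{-1}$.

**Lemma 2.** If $F$ is regular and $\beta$ is admissible, then $s_\ell(\Phi_F(\beta))\ge e^{-\log^5n}$.

*Proof.* Let $r(z)=\sum_j\beta_j/(z-z_j)$, so that $\Phi_F(\beta)=r(F)$. Fix $j$ with $|\beta_j|\ge1/n$. The function $h(z)=(z-z_j)r(z)$ is holomorphic near the disc $|z-z_j|\le\rho$. It is bounded by $Tn^{b+1}$ on this disc, and $|h(z_j)|\ge1/n$.

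Let $L=\lceil\log^2n\rceil$ and
$$\Omega=\{z:\ |z-z_j|\le\rho/3,\ |h(z)|\le e^{-\log^4n}\}.$$
Suppose that $\Omega$ contains points $\zeta_1,\dots,\zeta_L$ at mutual distance at least $n^{-1/3}$. Let $P$ be the polynomial of degree less than $L$ that interpolates $h$ at these points. Lagrange's formula gives
$$|P(z_j)|\le Ln^{L/3}e^{-\log^4n}=o(1/n).$$
Hermite's remainder formula gives
$$|h(z_j)-P(z_j)|=\bigg|\frac1{2\pi}\oint_{|\zeta-z_j|=\rho}\frac{h(\zeta)}{\zeta-z_j}\prod_{i=1}^L\frac{z_j-\zeta_i}{\zeta-\zeta_i}\,d\zeta\bigg|\le Tn^{b+1}2^{-L}=o(1/n).$$
This contradicts $|h(z_j)|\ge1/n$. Hence $\Omega$ is covered by fewer than $L$ discs of radius $n^{-1/3}$ with centers in $\Omega$.

By (7), $\Omega$ contains at most $2Ln^{1/3}$ eigenvalues of $F$. This is $o(n\rho^2)$ because $T\le n^{3/5}$. The disc $|z-z_j|\le\rho/3$ contains at least $n\rho^2/18$ eigenvalues. So at least $n\rho^2/20$ of them satisfy
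$$|r(\lambda)|\ge|h(\lambda)|\ge e^{-\log^4n}.$$

The discs for different $j$ are disjoint. Therefore $r(F)$ has at least
$$\nu T\,n\rho^2/20=\nu\tau^2n/320\ge2\ell$$
eigenvalues of modulus at least $e^{-\log^4n}$. By Weyl's inequality between eigenvalues and singular values, those of $r(F)$ satisfy
$$s_1^\ell s_\ell^\ell\ge s_1s_2\cdots s_{2\ell}\ge e^{-2\ell\log^4n}.$$
The claim follows since $s_1\le Tn^{2b+1}$. $\blacksquare$

The next lemma is an inequality of Halász type [15].

**Lemma 3.** Let $\xi_1,\dots,\xi_k$ be independent and uniform on $\mathcal A^{n-k}$. Let $\Phi_1,\dots,\Phi_k$ be fixed complex square matrices with $s_\ell(\Phi_i)\ge\eta\sqrt n>0$. Then, for every $v$,
$$\mathbb P\Big[\Big\|v-\sum_i\Phi_i\xi_i\Big\|\le\eta\Big]\le2\,(c_0/\sqrt k)^\ell,$$
where $c_0$ depends only on $\mathcal A$.

*Proof.* Identify $\mathbb C^{n-k}$ with a real Euclidean space and let $Z\sim\mathcal N(0,\eta^{-2}I)$ on it. Let $\varphi$ be the characteristic function of the uniform law on $\mathcal A$. We have
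$$\mathbf 1\{\|y\|\le\eta\}\le2e^{-\|y\|^2/(2\eta^2)}=2\,\mathbb E\,e^{\mathrm i\langle Z,y\rangle}.$$
By independence and Hölder's inequality, the probability in question is at most
$$2\,\mathbb E\prod_i\prod_s|\varphi(\langle Z,\Phi_ie_s\rangle)|\le2\max_i\mathbb E\prod_s|\varphi(\langle Z,\Phi_ie_s\rangle)|^k. \tag{11}$$

Fix $i$. Projecting $\Phi_i$ onto the orthogonal complement of a complex subspace of dimension less than $\ell$ leaves a matrix of norm at least $\eta\sqrt n$. Some column is therefore at distance at least $\eta$ from that subspace. Select $\ell$ columns successively, each at distance at least $\eta$ from the span of the earlier ones. The inner product of $Z$ with each selected column, conditioned on the earlier inner products, is Gaussian with variance at least one.

Let $\Delta>0$ be a difference of two letters. Then
$$|\varphi(t)|^2\le1-2q^{-2}(1-\cos\Delta t).$$
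A Gaussian variable $G$ of variance at least one, reduced modulo $2\pi/\Delta$, has a density bounded in terms of $\Delta$. Integrating over one period yields
$$\mathbb E|\varphi(G)|^k\le\mathbb E\,e^{-kq^{-2}(1-\cos\Delta G)}\le c_0/\sqrt k.$$
Bound the factors of the unselected columns in (11) by one, and apply this estimate $\ell$ times. $\blacksquare$

*Proof of Proposition 1.* Choose the constant $k$ so that $(c_0/\sqrt k)^\mu\le q^{-3}$. Apply (R1) and (7) with $D=k+2$ and take union bounds. This gives a constant $b$ for which the following event $\mathcal G$ holds w.h.p.:

- the bounds (8) hold;
- $\|(M-z_j)^{-1}\|\le n^b$ for all $j$;
- every principal submatrix of $M$ of size $n-k$ is regular.

Define
$$Y(d)=\big[(M-z_1)^{-1}d,\ \dots,\ (M-z_T)^{-1}d\big],\qquad \eta_0=e^{-\log^6n}.$$
Call $d\in\mathcal V$ *bad* if more than $\tau T$ singular values of $Y(d)$ are below $\eta_0$.

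*a) A bad vector yields an equation in $k$ columns.* Suppose that $\mathcal G$ holds and $d$ is bad, and write $Y=Y(d)$. There is a subspace $E\subset\mathbb C^T$ of dimension greater than $\tau T$ on which $\|Ya\|\le\eta_0\|a\|$.

Let $a$ be an extreme point of $E\cap\{\|a\|_\infty\le1\}$, and let $J=\{j:|a_j|=1\}$. Then $|J|\ge\dim E$. Otherwise, a nonzero vector of $E$ would vanish on $J$, and $a$ could be perturbed along it in both directions.

By Lemma 1, each column of $Y$ has more than $\gamma n$ entries of modulus at least $1/n$. By double counting, at least $\gamma n/2$ rows have at least $\gamma|J|/2\ge\nu T$ such entries in the columns $J$. Let $S$ consist of $k$ of these rows. The vectors
$$\beta^i=(a_jY_{ij})_{j=1}^T,\qquad i\in S,$$
are admissible, since $|Y_{ij}|\le n^b\|d\|\le n^{b+1}$.

Let a prime denote restriction to the coordinates outside $S$. Put $F=M_{S^c,S^c}$ and $\xi_i=(We_i)'$. The rows outside $S$ of $(M-z_j)Ye_j=d$ read
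$$(F-z_j)(Ye_j)'=d'-n^{-1/2}\sum_{i\in S}Y_{ij}\xi_i.$$
Solve for $(Ye_j)'$, multiply by $\sqrt n\,a_j$, and sum over $j$. This gives
$$\Big\|\sqrt n\,\Phi_F(a)d'-\sum_{i\in S}\Phi_F(\beta^i)\xi_i\Big\|=\sqrt n\,\|(Ya)'\|\le\eta_0\sqrt{nT}. \tag{12}$$

*b) No vector is bad.* Consider the deterministic set of tuples consisting of a vector $a$ with $\|a\|_\infty\le1$ and $k$ admissible vectors. It contains an $\eta_0$-net in the maximum norm of size at most
$$(3n^{b+1}/\eta_0)^{2(k+1)T}=e^{o(n)}.$$
Moving to a nearest net point changes the left side of (12) by at most $n^{O(1)}\eta_0$. At that net point, the left side is thus at most $\eta:=e^{-\log^5n}/\sqrt n$.

Now fix $d$, $S$ and a net point, and condition on a regular $F$. The vectors $\xi_i$ are independent of $F$. By Lemmas 2 and 3, the left side of (12) is at most $\eta$ with probability at most $2q^{-3n}$. Since $|\mathcal V|\le q^{2n}$,
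$$\mathbb P[\mathcal G\text{ holds and some }d\text{ is bad}]\le q^{2n}\,n^k\,e^{o(n)}\cdot2q^{-3n}\to0.$$

*c) From resolvents to powers.* Let column $j$ of $\Gamma\in\mathbb C^{T\times T}$ contain the coefficients of the polynomial $\chi(z)/(z-z_j)$. Then
$$Y(d)=\chi(M)^{-1}K(d)\,\Gamma. \tag{13}$$
On the unit circle, $|\chi|\le2^m$ and $|z-z_j|\ge1-e^{-\tau}$. By Parseval's identity, $\|\Gamma\|\le\sqrt T\,2^m/(1-e^{-\tau})$.

The numbers $e^{-\tau(m+a)}$, $1\le a\le m$, are at least $e^{-2\tau m}$ and differ pairwise by at least $\tau e^{-2\tau m}$. Hence $|\chi'(z_j)|\ge\tau^me^{-2\tau T}$. On $\mathcal G$, partial fractions give
$$\|\chi(M)^{-1}\|=\Big\|\sum_j\frac{(M-z_j)^{-1}}{\chi'(z_j)}\Big\|\le Tn^b\tau^{-m}e^{2\tau T}.$$
Thus $\|\chi(M)^{-1}\|\,\|\Gamma\|\le e^{3\tau T}$. If $d$ is not bad, (13) shows that $K(d)$ has at least $(1-\tau)T$ singular values of size at least $\eta_0e^{-3\tau T}\ge e^{-4\tau T}$. $\blacksquare$

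### C. Proof of Theorem 2

An estimator may discard data, so we take $T=\lfloor\alpha T_*\rfloor$. Let $P_A$ be the law of $\mathcal D_T$ given $A_*=A$. Fix $\epsilon>0$ and let $\mathcal E$ be the event (9).

*a) The information in the data.* Put $\sigma_t=n^{\kappa+1}(ge^\epsilon)^t$. On $\mathcal E$, for $1\le t\le T$,
$$\mathbb E\big[\|x_{t+1}-Bu_t\|^2_{\Sigma_w^{-1}}\mid A_*\big]\le n+n^{1+2\kappa}\sum_{s=1}^t\|A_*^s\|^2\le n\sigma_t^2.$$
Define a reference law $Q$ as follows. The inputs and $x_1$ keep their joint law. For $1\le t\le T$, the vectors $x_{t+1}-Bu_t$ are drawn independently from $\mathcal N(0,\sigma_t^2\Sigma_w)$. Then
$$\imath:=\log\frac{dP_{A_*}}{dQ}\le n\sum_{t=1}^T\log\sigma_t+\sum_{t=1}^T\frac{\|x_{t+1}-Bu_t\|^2_{\Sigma_w^{-1}}}{2\sigma_t^2}. \tag{14}$$
Since $\log|\mathcal S|=n^2\log q=\frac12nT_*^2\log g$, the first term is at most
$$\big(\alpha^2+\epsilon/\log g_0+o(1)\big)\log|\mathcal S|.$$
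The second term is nonnegative and, on $\mathcal E$, has conditional mean at most $nT/2=o(n^2)$.

Conditioning on the indicator of $\mathcal E$ gives
$$\mathrm I(W;\mathcal D_T)\le\log2+\max_{A\in\mathcal E}\mathrm{KL}(P_A\|Q)+\mathbb P[\mathcal E^c]\log|\mathcal S|.$$
As $\epsilon$ is arbitrary, we conclude that
$$\mathrm H(W\mid\mathcal D_T)\ge(1-\alpha^2-o(1))\,n^2\log q. \tag{15}$$

*b) Exact recovery.* For any $\lambda$, a change of measure gives
$$\mathbb P[\tilde A=A_*]\le\mathbb P[\imath>\lambda]+\frac{e^\lambda}{|\mathcal S|}\sum_{A\in\mathcal S}Q[\tilde A=A]\le\mathbb P[\imath>\lambda]+\frac{e^\lambda}{|\mathcal S|}. \tag{16}$$
Take $\lambda=\frac12(1+\alpha^2)\log|\mathcal S|$ and $\epsilon$ small. By (14) and Markov's inequality, the right side tends to zero.

*c) Partial recovery.* We reveal part of the matrix, in the spirit of area arguments in coding theory [20]. Fix $\alpha'\in(0,\alpha)$ and put $p=\lfloor\alpha'^2n\rfloor$. Let $W_J$ consist of the columns in a set $J$ of size $n-p$.

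By Remark 1, $W$ can be recovered w.h.p. from $(\mathcal D_T,W_J)$. Fano's inequality gives $\mathrm H(W\mid\mathcal D_T,W_J)=o(n^2)$, uniformly in $J$. The chain rule, subadditivity and (15) yield
$$\sum_{i=1}^n\sum_{j\in J}\mathrm H(W_{ij}\mid\mathcal D_T)\ge\mathrm H(W_J\mid\mathcal D_T)\ge(1-\alpha^2-o(1))\,n^2\log q.$$
Averaging over all $J$, we obtain
$$\frac1{n^2}\sum_{i,j}\mathrm H(W_{ij}\mid\mathcal D_T)\ge\frac{1-\alpha^2}{1-\alpha'^2}\log q-o(1).$$
Letting $\alpha'\uparrow\alpha$ shows that $n^{-2}\sum_{i,j}\mathrm I(W_{ij};\mathcal D_T)\to0$. By Pinsker's inequality,
$$\mathbb P\big[\tilde A_{ij}=(A_*)_{ij}\big]\le\frac1q+\sqrt{\mathrm I(W_{ij};\mathcal D_T)/2}.$$
Averaging over $i,j$ and applying Jensen's inequality proves (6). $\blacksquare$

### D. Proof of Proposition 2

Consider a competitor obtained by subtracting $v^\top$ from row $i$ of $A_*$. Put
$$V=\sum_{t=1}^T(v^\top x_t)^2,\qquad U=\sum_{t=1}^T(v^\top x_t)\,w_{t,i}.$$
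The log-likelihood ratio of $A_*$ against this competitor is $V/2+U$.

*a) Upper bound.* Since $\Sigma_w=I$, problem (2) separates over the rows, so only such competitors matter. The exponential martingale identity gives $\mathbb E\,e^{-U/2-V/8}=1$. Moreover, $v^\top x_t$ given $x_0,\dots,x_{t-1}$ is Gaussian with variance at least $\|v\|^2$. For fixed $A_*$, the Markov and Cauchy–Schwarz inequalities yield
$$\mathbb P[V+2U\le0]\le\mathbb E\,e^{-(V+2U)/8}\le\big(\mathbb E\,e^{-V/8}\big)^{1/2}\le(1+\|v\|^2/4)^{-T/4}.$$
If $v$ has $s$ nonzero entries, this is at most $e^{-c_1sT/n}$ for a constant $c_1>0$. The failure probability is therefore at most
$$n\sum_{s\ge1}(nq)^se^{-c_1sT/n},$$
which vanishes for $T\ge Cn\log n$ with $C$ large.

*b) Lower bound.* Choose a uniformly random position and apply a fixed cyclic permutation of $\mathcal A$ to that entry of $W$. Reveal the resulting candidate $A'$ to the estimator. Given $A'$, the true matrix is uniform over $n^2$ possibilities. The argument for (16), with reference law $P_{A'}$ and $\lambda=\log n$, gives
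$$\mathbb P[\tilde A=A_*]\le\mathbb P[V/2+U>\log n]+1/n.$$
Choose $\epsilon$ with $ge^\epsilon<1$. On the event (9), the state covariances are uniformly bounded. Since $\|v\|^2=O(1/n)$, conditionally on $A_*$ and $A'$ we have $\mathbb E\,U^2=\mathbb E\,V=O(T/n)$. For $T\le cn\log n$, Markov's inequality bounds the success probability by $O(c)+o(1)$, which is at most $1/2$ for small $c$. $\blacksquare$
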